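# Decentralized Pricing Without Demand Concavity: Tight Growth Rates for the Price of Anarchy under Diagonal Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Jiang and Jasin (2026) showed that pricing each of $N$ products for its own revenue earns at least a fraction $4(1-\mu)/(2-\mu)^2$ of the centralized optimum. They assume that demand is jointly concave and that its Jacobian is diagonally dominant in rows and columns with parameter $\mu$. We determine what remains when demand concavity is dropped. For every $\mu\in(0,1)$, no guarantee independent of $N$ survives, even for substitutes with strictly concave own revenues and dominant strategies.

Let $\Gamma$ be the worst ratio of optimal revenue to pure-equilibrium revenue, over smooth nonnegative demand systems with this dominance on a price box. For substitutes, $\Gamma-1-\ln\Gamma\sim\mu^2N/(1-\mu)$ as $(1-\mu)N\to\infty$. For signed cross-price effects, $\Gamma=\Theta(1+\mu^2N^{1+\mu})$ when $\mu$ is bounded away from one. If each revenue is concave in its own price, then $\Gamma=\Theta(1+\mu^2N)$ for signed effects and $\Gamma=\Theta(1+\mu^2N/\ln(e+\mu^2N))$ for substitutes. Finally, the known curvature-adjusted guarantee requires a curvature parameter $\eta<1-\mu$. For substitutes, we give a guarantee independent of $N$ for every $\eta<1$ and show that none exists for $\eta>1$.

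**Key words:** Price of Anarchy, Decentralized Pricing, Diagonal Dominance, Nonlinear Demand

## 1. Introduction

A firm with many products often lets a separate team or algorithm set each price. Each decision maker then ignores its effect on the other products, and the resulting Nash equilibrium can earn less than joint optimization. The fraction of optimal revenue that is retained is the *price of anarchy* (PoA).

Chen, Jiang and Jasin (2026), henceforth CJJ, give a simple test for when the loss is small. Suppose that, in each row and each column of the demand Jacobian, the absolute cross-price effects add up to at most $\mu$ times the own-price effect. If demand is affine, or nonnegative and jointly concave on a price box, then

$$\mathrm{PoA}\ \ge\ \frac{4(1-\mu)}{(2-\mu)^2},\tag{1}$$

whatever the number of products. At $\mu=0.1$, decentralization keeps 99.7% of optimal revenue.

Joint concavity is restrictive: exponential and logit demand violate it. CJJ allow limited departures through a curvature parameter $\eta$, but their guarantee vanishes as $\eta$ approaches $1-\mu$. Their results leave open whether curvature matters for the market or only for the proof. We therefore ask:

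> *How much revenue does diagonal dominance guarantee when demand need not be concave?*

We answer with worst-case constructions and matching guarantees.

### 1.1. Our Main Results and Contributions

The table gives the worst ratio $\Gamma=1/\mathrm{PoA}$ in four classes of smooth, nonnegative, diagonally dominant demand systems on a price box.

| | Substitutes | Signed cross-price effects |
|---|---|---|
| No curvature condition | $\Gamma-1-\ln\Gamma\sim\dfrac{\mu^2N}{1-\mu}$ | $\Theta(1+\mu^2N^{1+\mu})$ |
| Concave own revenue | $\Theta\Big(1+\dfrac{\mu^2N}{\ln(e+\mu^2N)}\Big)$ | $\Theta(1+\mu^2N)$ |

The upper-left entry holds as $(1-\mu)N\to\infty$. The upper-right entry holds for $\mu$ bounded away from one. The constants in the second row are absolute. In each class, the worst-case PoA stays bounded away from zero as $N\to\infty$ exactly when $\mu=O(N^{-1/2})$.

**An asymptotically exact formula for substitutes.** We bound $\Gamma$ from above and below by one scalar recursion, run with the parameters $\mu^2/(1-\mu)$ and $\mu^2$. A second lower bound recovers the factor $1/(1-\mu)$. The bounds are close at moderate sizes. For $\mu=0.1$ and $N=100$, the worst-case PoA lies between 30% and 34%, against 99.7% in (1).

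**Complements change the exponent.** Lowering many complementary prices together can multiply demand by order $N^\mu$, and this extra demand can be turned into revenue at order $N$ different price scales. We construct such a market and show that the exponent $1+\mu$ cannot be exceeded.

**Concave own revenue does not restore the guarantee.** This standard condition for equilibrium existence still permits a loss that grows linearly, or almost linearly, in $N$. Every player in our examples has a dominant strategy, so the loss is not caused by equilibrium selection.

**The critical curvature.** For substitutes, we extend the range of guarantees independent of $N$ from $\eta<1-\mu$ to $\eta<1$. We show that it cannot be extended to any $\eta>1$.

Our constructions have asymmetric Jacobians and use many price scales. For substitutes, we prove that many scales are necessary for a large loss at fixed $\mu$.

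### 1.2. Further Related Work

**Revenue loss from competition.** The price of anarchy originates with Koutsoupias and Papadimitriou (1999). Farahat and Perakis (2009) proved (1) for affine symmetric substitutes, and Tsitsiklis and Xu (2013) study the analogous question in Cournot markets. The closest work is CJJ, whose nonlinear model and curvature parameter we adopt. Their proof uses the tangent of demand at the equilibrium. Without concavity the tangent is not an upper bound, so we integrate the dominance inequalities along price paths instead.

Babaioff, Blumrosen and Nisan (2016, 2017) exhibit large revenue gaps for perfect complements. In those markets, cross-price effects are as strong as own-price effects. Our gaps occur for arbitrarily small $\mu$.

**Price discrimination.** Our constructions use equal-revenue demand curves, a standard device (see Hart and Nisan 2017), at widely separated prices. A related effect appears in Malueg and Snyder (2006), who bound the gain from price discrimination by the number of markets. Gallego and Berbeglia (2021) use truncated price vectors to obtain bounds that are logarithmic in the price range. Bergemann, Castro and Weintraub (2022) use the midpoint of the price interval to exploit concave revenue. We use both devices, although those papers compare pricing policies of a single seller.

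## 2. Problem Formulation and Two Comparison Lemmas

### 2.1. The Model

Fix $N\ge2$ and $\mu\in(0,1)$. Prices lie in a box $\mathcal P=\prod_i[0,\bar p_i]$ with $0<\bar p_i<\infty$. Product $i$ has demand $F_i(p)$ and revenue $u_i(p)=p_iF_i(p)$. Write $R=\sum_iu_i$, $R^*=\max_{\mathcal P}R$ and $b_{ij}=\partial F_i/\partial p_j$. The first two assumptions hold throughout.

**Assumption 1 (Smooth demand).** Each $F_i$ is $C^2$ near $\mathcal P$, with $F_i\ge0$ and $b_{ii}<0$ on $\mathcal P$.

**Assumption 2 (Two-sided dominance).** For every $i$, everywhere on $\mathcal P$,
$$\max\Big\{\sum_{j\ne i}|b_{ij}|,\ \sum_{j\neq i}|b_{ji}|\Big\}\le\mu|b_{ii}|.$$

This is the nonlinear model of CJJ with joint concavity removed. We impose the next two assumptions only where stated.

**Assumption 3 (Substitutes).** $b_{ij}\ge0$ on $\mathcal P$ for all $i\ne j$.

**Assumption 4 (Concave own revenue).** Each $u_i$ is concave in $p_i$.

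An *equilibrium* is a vector $x\in\mathcal P$ such that each $x_i$ maximizes $u_i(\cdot,x_{-i})$. We write $r_i=u_i(x)$, which is positive by Assumption 1.

**Definition 1 (Worst-case ratio).** $\Gamma(N,\mu)$ is the supremum of $R^*/R(x)$ over all boxes, all demand systems satisfying Assumptions 1–2, and all their equilibria. Adding Assumption 3, Assumption 4, or both defines $\Gamma_{\rm s}$, $\Gamma_{\rm c}$ and $\Gamma_{\rm sc}$, respectively.

Without Assumption 4, an equilibrium need not exist. Our guarantees apply to every equilibrium, and each construction exhibits one.

### 2.2. Comparison Lemmas

Row dominance carries the equilibrium condition to other price vectors.

**Lemma 1 (Row comparison).** Let $p,q\in\mathcal P$ and $t\ge0$. If $p_i-q_i\ge\mu t$ and $|p_j-q_j|\le t$ for all $j\ne i$, then $F_i(p)\le F_i(q)$. If $x$ is an equilibrium and $|p_j-x_j|\le t$ for all $j\neq i$, then
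$$(p_i-\mu t)F_i(p)\le r_i.\tag{2}$$
Under Assumption 3, inequality (2) needs only $p_j\le x_j+t$ for $j\ne i$.

Column dominance limits spillovers to products whose prices stay fixed.

**Lemma 2 (Column comparison).** If $p\le q$ lie in $\mathcal P$ and agree outside a set $S$ of coordinates, then
$$\sum_{l\notin S}|F_l(q)-F_l(p)|\le\mu\sum_{j\in S}\big(F_j(p)-F_j(q)\big)\le\mu\sum_{j\in S}F_j(p).$$

## 3. Price of Anarchy for Substitutes and Tightness Analysis

### 3.1. A Worst-case Bound

Put $\kappa=\mu^2/(1-\mu)$ and $\Psi(K)=K-1-\ln K$, which is increasing for $K\ge1$.

**Definition 2 (Loss recursion).** For $a>0$, let $K_1(a)=1$, and let $K_n(a)>K_{n-1}(a)$ be the unique solution of
$$(K_n-K_{n-1})(1-1/K_n)=a.\tag{3}$$

**Lemma 3 (Growth of the recursion).** $a(N-2-\ln N)\le\Psi(K_N(a))\le a(N-1)$.

**Theorem 1 (Guarantee for substitutes).** Under Assumptions 1–3, every equilibrium satisfies $R^*\le K_N(\kappa)R(x)$.

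The proof orders the products by how far their prices rise above equilibrium. It then charges each product's gain to the products ahead of it, at a truncation level that makes the charges telescope.

### 3.2. Tightness Analysis

Let $v^i$ be the vector with entry $\mu$ in position $i$ and $1$ elsewhere. For a map $G$, consider three conditions:

- **(M1)** $G_i$ is nondecreasing in $p_j$ for $j\ne i$.
- **(M2)** $G_i$ is nonincreasing in the direction $v^i$.
- **(M3)** $\mu G_j+\sum_{l\ne j}G_l$ is nonincreasing in $p_j$.

For smooth maps, these express substitution, row dominance and column dominance. The next lemma lets us work with nonsmooth maps.

**Lemma 4 (Smoothing).** Let $G:[0,\infty)^N\to[0,\infty)^N$ be bounded and Lipschitz and satisfy (M1)–(M3). Suppose $p_iG_i(p)\le\rho_i$ whenever $p_{-i}=0$, where $\sum_i\rho_i>0$. Then, for every $p^\circ\ge0$,
$$\Gamma_{\rm s}(N,\mu)\ge\frac{\sum_ip^\circ_iG_i(p^\circ)}{\sum_i\rho_i}.$$

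We apply the lemma to products whose revenue is nearly flat in their own price. Raising such a price costs almost nothing, and it releases demand at every price scale it passes. A different product collects the released demand at each scale.

**Theorem 2 (Tightness).** With $\ell=\lceil e/(1-\mu)\rceil$,
$$\Gamma_{\rm s}(N,\mu)\ge\max\Big\{K_N(\mu^2),\ 1+\kappa\big(N-2\sqrt{\ell N}-1\big)\Big\}.$$

**Corollary 1 (Asymptotically exact price of anarchy).** Along every sequence of pairs $(N,\mu)$ with $(1-\mu)N\to\infty$,
$$\Gamma_{\rm s}-1-\ln\Gamma_{\rm s}=(1+o(1))\,\frac{\mu^2N}{1-\mu}.$$

For fixed $\mu$, the worst-case PoA is thus asymptotic to $(1-\mu)/(\mu^2N)$. When $N\to\infty$ and $\mu^2N\to0$, the worst-case loss is asymptotic to $\mu\sqrt{2N}$, compared with $\mu^2/4$ in (1).

**Remark 1 (Numerical values).** For $\mu=0.1$ and $N=100$, Lemma 3 and Theorems 1–2 give $0.93\le\Psi(\Gamma_{\rm s})\le1.1$. Hence $3<\Gamma_{\rm s}<3.3$.

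The many price scales in the construction cannot be avoided.

**Proposition 1 (Few price scales).** Under Assumptions 1–3, suppose the positive coordinates of $p\in\mathcal P$ are covered by $J$ intervals of the form $[s,2s]$. Then every equilibrium satisfies
$$R(p)\le\frac{4(1+\mu^2J)}{1-\mu}R(x).$$

## 4. Extension to Signed Interactions

Under joint concavity, CJJ obtain the same guarantee for substitutes and for signed effects. Without concavity, the two classes have different exponents.

**Theorem 3 (Signed cross-price effects).** For all $N\ge2$ and $\mu\in(0,1)$,
$$\frac{\mu^2N^{1+\mu}}{3600}\le\Gamma(N,\mu)\le\frac{18\,(1+\mu^2N^{1+\mu})}{(1-\mu)^2}.$$
The lower bound holds even if all cross-price effects are nonpositive.

Since $\Gamma\ge1$, this gives the upper-right entry of the table. The upper bound averages over the order in which prices are lowered. The $(k+1)$st price cut multiplies the average demand of the discounted products by at most $k/(k-\mu)$. These factors accumulate to order $N^\mu$.

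## 5. Concave Own Revenue and the Curvature Threshold

### 5.1. Tight Growth Rates

**Theorem 4 (Concave own revenue).** Let $\gamma=\mu^2N$. There is an absolute constant $C$ such that, for all $N\ge2$ and $\mu\in(0,1)$,
$$\frac{\mu^2(N-1)}{41}\le\Gamma_{\rm c}\le C(1+\gamma),\qquad
\frac{\mu^2(N-1)}{82\ln(e+\gamma)}\le\Gamma_{\rm sc}\le C\Big(1+\frac{\gamma}{\ln(e+\gamma)}\Big).$$
Both lower bounds hold even if own revenues are strictly concave and every player has a dominant strategy.

Both lower bounds come from one family.

**Example 1 (A star with many price scales).** Take $\varepsilon,\delta\in(0,1)$, $\omega\in\{0,\frac12\}$ and a smooth function $h>0$. Let $\bar p_1=1$ and $\bar p_k=s_k=\varepsilon2^{-k}$ for $k\ge2$. Define
$$F_1=\frac1{p_1+\delta}-\omega,\qquad F_k=\frac{\mu^2}{15s_k}\,h(y_k)\,e^{-p_k/s_k},\qquad y_k=\frac{\mu(p_1+\delta)}{s_k}.$$
For instance, let $\omega=0$ and $h(y)=e^{-y}$. Player 1 chooses the price $1$, which leaves the other products almost no revenue when $\varepsilon$ is small. For $\delta$ small enough, setting $p_1=0$ would give each of them revenue close to $\mu^2/(15e)$.

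### 5.2. The Critical Curvature

At an equilibrium $x$, put $d_i=-b_{ii}(x)$ and $\|v\|_D^2=\sum_id_iv_i^2$. The curvature condition of CJJ is
$$E_x(p):=\sum_ip_i\big[F_i(p)-F_i(x)-\nabla F_i(x)^\top(p-x)\big]\le\eta\|p-x\|_D^2\quad\text{for all }p\in\mathcal P.\tag{4}$$
For strictly concave own revenues and $\eta<1-\mu$, their Proposition 5 gives
$$R^*/R(x)\le1+\frac{\mu^2}{4(1-\mu-\eta)}.$$
For substitutes, the guarantee in fact breaks down at $\eta=1$, whatever the value of $\mu$.

**Theorem 5 (Curvature threshold for substitutes).** Fix $\mu\in(0,1)$.

(i) Under Assumptions 1–3, if an equilibrium $x$ satisfies (4) with $\eta\in[0,1)$, then
$$R^*/R(x)\le1+\frac{8\mu}{(1-\eta)^2}.$$

(ii) For every $\eta>1$, the ratio $R^*/R(x)$ is unbounded over instances of arbitrary size that satisfy Assumptions 1–3, have strictly concave own revenues, and satisfy (4) at their unique equilibrium.

## 6. Concluding Remarks

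Diagonal dominance alone does bound the loss from decentralized pricing, but the bound depends on the number of products. Its independence of $N$ in (1) comes from demand curvature. In each of our four classes, cross-price effects must be of order at most $N^{-1/2}$ to ensure a constant share of optimal revenue.

Several questions remain open. We do not know the exact value of $\Gamma_{\rm s}$ for general finite $N$, the sharp dependence on $1-\mu$ in Theorem 3, or what happens at $\eta=1$. It would also be useful to know whether symmetry of the Jacobian changes the rates.

## Appendix A. Missing Proofs in Section 2

### A.1. Proof of Lemma 1

Along the segment from $q$ to $p$, the derivative of $F_i$ is at most $b_{ii}\mu t+t\sum_{j\ne i}|b_{ij}|\le0$. This proves the first claim.

Inequality (2) is trivial if $p_i\le\mu t$. Otherwise, take $q=(p_i-\mu t,x_{-i})$ and use $u_i(q)\le r_i$. For substitutes, first replace each $p_j$, $j\ne i$, by $\max\{p_j,x_j\}$, which cannot lower $F_i$. ∎

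### A.2. Proof of Lemma 2

For $j\in S$, column dominance gives
$$\sum_{l\notin S}|b_{lj}|\le\mu|b_{jj}|-\sum_{l\in S\setminus\{j\}}|b_{lj}|\le-\mu\sum_{l\in S}b_{lj}.$$
Multiply by $q_j-p_j\ge0$, sum over $j\in S$, and integrate along the segment from $p$ to $q$. The last inequality of the lemma uses $F_j(q)\ge0$. ∎

## Appendix B. Missing Proofs in Section 3

### B.1. Proof of Lemma 3

Let $\sigma_n=1-1/K_n=\Psi'(K_n)$. Convexity of $\Psi$ and (3) give
$$a\,\sigma_{n-1}/\sigma_n\le\Psi(K_n)-\Psi(K_{n-1})\le a.$$
The increments $K_n-K_{n-1}=a/\sigma_n$ decrease. So $K_n$, and therefore $\sigma_n$, is concave in $n$. Since $\sigma_1=0$, we get $\sigma_{n-1}/\sigma_n\ge1-1/(n-1)$. Summing over $n=2,\dots,N$ proves the lemma. ∎

### B.2. Proof of Theorem 1

Fix $p\in\mathcal P$, put $\Delta=p-x$, and label the products so that $\Delta_1\ge\dots\ge\Delta_N$. Write $K_n=K_n(\kappa)$, $\sigma_n=1-1/K_n$ and $R_n=r_1+\dots+r_n$. Note that $K_2=1/(1-\mu)$, so $\sigma_n\ge\mu$ for $n\ge2$.

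For $t>0$, define $p^t$ by $p^t_j=\min\{p_j,x_j+t\}$. By (2),
$$F_j(p^t)\le\frac{r_j}{(1-\mu)t}\qquad\text{whenever }p^t_j\ge t.\tag{5}$$

**Part (i): The first two products.** We claim that $u_1(p)+u_2(p)\le K_2R_2$. All $\Delta_j$ are at most $p_1$, so (2) with $t=p_1$ gives $u_1(p)\le r_1/(1-\mu)$. If $\Delta_1\le p_2$, the same argument gives $u_2(p)\le r_2/(1-\mu)$. That bound is trivial if $p_2=0$. The claim follows in both cases.

Otherwise take $t=p_2>0$. Then $p^t$ differs from $p$ only in coordinate 1, and Lemma 2 gives
$$F_2(p)\le F_2(p^t)+\mu F_1(p^t)-\mu F_1(p).$$
By (5) and then (2),
$$u_1(p)+u_2(p)\le(p_1-\mu t)F_1(p)+\frac{r_2+\mu r_1}{1-\mu}\le\frac{r_1+r_2}{1-\mu}.$$

**Part (ii): The remaining products.** Let $n\ge3$ and $p_n>0$. Take $t=\sigma_np_n/\mu$, so that $t\ge p_n\ge\Delta_n$. The set $S=\{j:\Delta_j>t\}$ is contained in $\{1,\dots,n-1\}$. Lemma 2, (2) and (5) give
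$$F_n(p)\le F_n(p^t)+\mu\sum_{j\in S}F_j(p^t)\le\frac{r_n}{(1-\sigma_n)p_n}+\frac{\mu R_{n-1}}{(1-\mu)t}.$$
Multiplying by $p_n$ and using (3),
$$u_n(p)\le K_nr_n+\frac{\kappa}{\sigma_n}R_{n-1}=K_nR_n-K_{n-1}R_{n-1}.$$
This also holds if $p_n=0$. Adding these bounds to Part (i) gives $R(p)\le K_NR_N$. ∎

### B.3. Proof of Lemma 4

Fix $\zeta>0$. For small $\varepsilon>0$, define on all of $\mathbb R^N$
$$\tilde G_i(p)=G_i\big((p-\varepsilon\mathbf 1)^+\big)+\frac{4(\rho_i+\zeta)}{\varepsilon^2}(\varepsilon-p_i)^+ .$$
This map inherits (M1) and (M3). To check (M2), move in the direction $v^i$. Where $p_i\ge\varepsilon$, the own argument of $G_i$ rises at rate $\mu$ and the others rise at rate at most one, so (M1) and (M2) for $G$ apply. Where $p_i<\varepsilon$, the first term rises at a bounded rate and the second falls at rate $4\mu(\rho_i+\zeta)/\varepsilon^2$. Thus (M2) holds for small $\varepsilon$.

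When all other prices are at most $\varepsilon$, $\tilde G_i$ depends only on $p_i$. The revenue $p_i\tilde G_i$ is then

- at least $\rho_i+\zeta$ at $p_i=\varepsilon/2$;
- at most $\rho_i+\zeta+O(\varepsilon)$ for all $p_i\ge0$;
- at most $\rho_i+3\zeta/4+O(\varepsilon)$ for $p_i\ge3\varepsilon/4$.

Fix $\varepsilon$ so that the error terms are below $\zeta/8$, and set $\bar p_i=p_i^\circ+\varepsilon$. Let $F_i$ be the convolution of $\tilde G_i$ with a smooth probability kernel of radius $\nu<\varepsilon/4$, plus $\nu(\bar p_i-p_i)$. Both operations preserve (M1)–(M3), and $F$ satisfies Assumptions 1–3.

As long as the other prices are at most $3\varepsilon/4$, $F_i$ does not depend on them. For small $\nu$, uniform convergence shows that player $i$ then has a best response $x_i\le3\varepsilon/4$ with revenue at most $\rho_i+2\zeta$. These prices form an equilibrium.

As $\nu\to0$, $R(\bar p)$ tends to $\sum_i\bar p_iG_i(p^\circ)\ge\sum_ip_i^\circ G_i(p^\circ)$. Letting $\zeta\to0$ completes the proof. ∎

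### B.4. Proof of Theorem 2

**Part (i): The construction.** Let $m=0$ or $\ell\le m\le N$. Products $1,\dots,m$ are *hubs*, with a common weight $\rho_j=\rho$. Products $k>m$ are *satellites*, with weights $\rho_k\ge0$.

Put $\alpha_n=\max\{1-\mu,n^{-\mu}\}$. We have
$$(1-\mu)^{-1/\mu}=\frac1{1-\mu}\Big(1+\frac\mu{1-\mu}\Big)^{(1-\mu)/\mu}\le\ell,$$
so $\alpha_n=1-\mu$ for $n\ge\ell$. For $n\ge2$, we also have $\alpha_{n-1}/\alpha_n\le(n/(n-1))^\mu\le1+\mu/(n-1)$. That is,
$$(n-1)(\alpha_{n-1}-\alpha_n)\le\mu\alpha_n.\tag{6}$$
Let $n(\tau)$ be the number of hubs priced above $\tau$. Hub $j$ has demand
$$G_j=\frac{\rho}{z_j},\qquad z_j=1-\mu+\int_0^{p_j}\alpha_{n(\tau)}\,d\tau .$$

For $j\le m$, let $y_j$ be the $j$th highest hub price. For $j>m$, let $y_j=p_j$. Define
$$w_j=\begin{cases}0,& j\le\min\{\ell,m\},\\ \mu\rho/(1-\mu),&\ell<j\le m,\\ \mu\rho_j,&j>m.\end{cases}$$
For large $\Lambda$, put $s_k=\Lambda^{2(N-k)+1}$. The intervals $I_k=(s_k/\Lambda,\Lambda s_k)$ are disjoint. Satellite $k$ has demand
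$$G_k=\min_{0\le t\le p_k/\mu}\Big\{\frac{\rho_k}{1+p_k-\mu t}+\sum_{j<k}w_j\,\phi_k(t,y_j)\Big\},$$
where
$$\phi_k(t,y)=\Big[\frac1{1+t+s_k/\Lambda}-\frac1{1+\min\{y,\Lambda s_k\}}\Big]^+.$$

The map $G$ is nonnegative, bounded and Lipschitz. (For satellites, writing $t=\theta p_k/\mu$ with $\theta\in[0,1]$ gives a minimum of uniformly Lipschitz functions.) When all other prices are zero, a hub has demand $\rho/(1-\mu+p_j)$ and a satellite has demand $\rho_k/(1+p_k)$. So the revenue hypothesis of Lemma 4 holds.

**Part (ii): Monotonicity for satellites.** Condition (M1) is immediate.

A step of size $h$ along $v^k$ raises every $y_j$, $j<k$, by $h$. Replacing $t$ by $t+h$ is then feasible and leaves the first term of $G_k$ unchanged. Moreover, $\phi_k(t,y)$ is the integral of the nonincreasing function $\mathbf 1\{\tau<\Lambda s_k\}(1+\tau)^{-2}$ over the possibly empty interval $[t+s_k/\Lambda,y]$. Hence $\phi_k(t+h,y+h)\le\phi_k(t,y)$, which proves (M2).

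Raising $y_j$ increases $G_k$ at rate at most $w_j\mathbf 1\{y_j\in I_k\}(1+y_j)^{-2}$. The intervals are disjoint, so the satellites $k>j$ together gain at rate at most
$$w_j/(1+y_j)^2.\tag{7}$$
Next, $G_k-\rho_k/(1+p_k)$ is nonincreasing in $p_k$. Indeed, this holds for each fixed $t$ by convexity, and the range of $t$ grows with $p_k$. Together with (7) and $w_k=\mu\rho_k$, this proves (M3) for satellite prices.

**Part (iii): Monotonicity for hubs.** Since $G$ is Lipschitz, it suffices to check derivatives where the hub prices are distinct. Say $p_1>\dots>p_m$. Then
$$z_j=1-\mu+\alpha_jp_j-\sum_{n=j+1}^m(\alpha_{n-1}-\alpha_n)p_n .$$
This gives (M1). The derivative of $z_j$ along $v^j$ is $\alpha_m-(1-\mu)\alpha_j\ge0$, which gives (M2).

For (M3), raise the price of hub $n$. Its demand falls at rate $\rho\alpha_n/z_n^2$. Among hubs, only those with $j<n$ gain. They satisfy $z_j\ge z_n$, so by (6) their total rate of gain is at most $\mu\rho\alpha_n/z_n^2$.

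- If $n\le\ell$, no satellite gains, and (M3) follows.
- If $n>\ell$, no hub gains and $z_n=(1-\mu)(1+p_n)$. Then $\mu\rho\alpha_n/z_n^2$ equals (7) with $j=n$, and (M3) follows again.

**Part (iv): Revenue.** Price all hubs at $s_m$ and satellite $k$ at $s_k$. As $\Lambda\to\infty$, each hub's revenue tends to $\rho/(1-\mu)$.

Let $W_k=\sum_{j<k}w_j$. Since $y_j\ge\Lambda s_k$ for $j<k$, Cauchy–Schwarz gives
$$G_k\ge\min_t\Big\{\frac{\rho_k}{1+s_k-\mu t}+\frac{\mu W_k}{\mu(1+t+s_k/\Lambda)}\Big\}-\frac{W_k}{\Lambda s_k}\ge\frac{(\sqrt{\rho_k}+\sqrt{\mu W_k})^2}{s_k(1+3/\Lambda)}-\frac{W_k}{\Lambda s_k}.$$
Letting $\Lambda\to\infty$ and applying Lemma 4 yields
$$\Gamma_{\rm s}\ge\frac{m\rho/(1-\mu)+\sum_{k>m}(\sqrt{\rho_k}+\sqrt{\mu W_k})^2}{m\rho+\sum_{k>m}\rho_k}.\tag{8}$$

For the first bound, take $m=0$. Write $K_k=K_k(\mu^2)$ and $P_k=\rho_1+\dots+\rho_k$. Choose $\rho_1=1$ and $\rho_k=\mu^2P_{k-1}/(K_k-1)^2$ for $k\ge2$. Then $\mu W_k=\mu^2P_{k-1}$, and (3) gives
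$$(\sqrt{\rho_k}+\sqrt{\mu W_k})^2=\rho_kK_k^2=K_kP_k-K_{k-1}P_{k-1}\qquad(k\ge2).$$
The numerator of (8) telescopes to $K_NP_N$, so $\Gamma_{\rm s}\ge K_N(\mu^2)$.

The second bound is trivial if $N<\ell$. Otherwise take $m=\lceil\sqrt{\ell N}\rceil$, $\rho=1/m$ and $\rho_k=0$ for $k>m$. Then (8) is at least
$$1+\kappa(N-m)(1-\ell/m)\ge1+\kappa\big(N-2\sqrt{\ell N}-1\big).\qquad∎$$

### B.5. Proof of Corollary 1

Theorem 1 and Lemma 3 give $\Psi(\Gamma_{\rm s})\le\kappa N$.

If $\mu\le N^{-1/4}$, the first bound of Theorem 2 gives $\Psi(\Gamma_{\rm s})\ge\mu^2(N-2-\ln N)=(1-o(1))\kappa N$.

If $\mu>N^{-1/4}$, then $\kappa N\to\infty$ and $\ell/N\to0$. The second bound gives $\Gamma_{\rm s}\ge(1-o(1))\kappa N$, and $\Psi(K)\sim K$ as $K\to\infty$. ∎

### B.6. Proof of Proposition 1

Partition the positively priced products into at most $J$ groups, one per interval. Consider a group $A$ with prices in $[s,2s]$. Take $t=(1+\mu)s/(2\mu)\ge s$, and define $p^t$ as in B.2. For $i\in A$ we have $p_i^t\ge s$, so (2) gives $F_i(p^t)\le2r_i/((1-\mu)s)$.

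Pass from $p^t$ to $p$ in two steps. First raise the prices outside $A$. By Lemma 2 and (5), this adds at most
$$\frac{\mu R(x)}{(1-\mu)t}\le\frac{2\mu^2R(x)}{(1-\mu)s}$$
to the total demand of $A$. Then raise the prices in $A$, which by Lemma 2 does not increase that total. Hence
$$\sum_{i\in A}u_i(p)\le\frac4{1-\mu}\Big(\sum_{i\in A}r_i+\mu^2R(x)\Big).$$
Summing over the groups proves the claim. ∎

## Appendix C. Missing Proofs in Section 4

We use two elementary tools here and in Appendix D.

**Trimming.** Let $x,p\in\mathcal P$ and $\theta>0$. If $|p_j-x_j|\le2\theta$, set $y_j=q_j=(x_j+p_j)/2$. Otherwise, let $y_j$ be $x_j$ moved by $\theta$ toward $p_j$, and let $q_j$ be $p_j$ moved by $\theta$ toward $x_j$. Then
$$|y_j-x_j|\le\theta,\qquad|q_j-p_j|\le\theta,\qquad y_j\ne q_j\ \Rightarrow\ \min\{y_j,q_j\}\ge\theta\ \text{ and }\ \bar p_j>2\theta.\tag{9}$$

**Geometric sums.** If $(\tau_k)$ is a positive geometric sequence with ratio 2, then
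$$\sum_k\tau_k^ae^{-\tau_k}\le\frac1{\ln2}+\Big(\frac ae\Big)^a<2\qquad(a=1,2).\tag{10}$$
This holds because the summand is unimodal in $k$, so the sum is at most its integral plus its maximum.

### C.1. Proof of the Upper Bound in Theorem 3

Fix $p$ and $i$ with $p_i>0$, and put $\theta=p_i/(3\mu)$. Trim the coordinates $j\ne i$. Set $q_i=\mu(2-\mu)\theta\le\theta$ and $y_i=\max\{x_i,q_i\}$. Then $\|y-x\|_\infty\le\theta$. Since $p_i-q_i\ge\mu\theta$, Lemma 1 gives $F_i(p)\le F_i(q)$.

Let $A=\{i\}\cup\{j:q_j<y_j\}$, $B=\{j:q_j>y_j\}$ and $\beta=1/((1-\mu)\theta)$. By (2) and (9),
$$F_i(q_i,y_{-i})\le\frac{\beta r_i}{\mu},\qquad\max\{F_j(y),F_j(q_j,y_{-j})\}\le\beta r_j\quad\text{for }j\in(A\cup B)\setminus\{i\}.\tag{11}$$

**Part (i): Lowering prices.** For $S\subseteq A$, let $p^S$ equal $q$ on $S$ and $y$ elsewhere. Put $T(S)=\sum_{j\in S}F_j(p^S)$. For $j\in S$, Lemma 2 applied to coordinate $j$ gives
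$$T(S\setminus\{j\})\ge T(S)-(1+\mu)F_j(p^S).$$
Let $T_n$ be the mean of $T(S)$ over the $n$-element subsets of $A$. Averaging over $j$ and $S$ gives $T_{n-1}\ge(1-(1+\mu)/n)T_n$. Equivalently,
$$\frac{T_n}n\le\frac{n-1}{n-1-\mu}\cdot\frac{T_{n-1}}{n-1}\qquad(n\ge2).$$
For $k\ge2$ we have $k/(k-\mu)\le(k/(k-1))^\mu$, so the product of these factors is at most $N^\mu/(1-\mu)$. With (11), this gives
$$T(A)\le\frac{N^\mu}{1-\mu}|A|\,T_1\le\bar T:=\frac{N^\mu\beta}{1-\mu}\Big(\frac{r_i}\mu+R(x)\Big).$$

**Part (ii): Raising prices.** Apply Lemma 2 to each of the pairs $p^A\le(q_i,y_{-i})$, $p^A\le y$ and $p^A\le q$. This gives
$$F_i(p^A)\le\frac{\beta r_i}\mu+\mu\bar T,\qquad\sum_{j\in B}F_j(p^A)\le\beta R(x)+\mu\bar T\le2\bar T,$$
$$F_i(q)\le F_i(p^A)+\mu\sum_{j\in B}F_j(p^A).$$
Hence $F_i(p)\le\beta r_i/\mu+3\mu\bar T$. Since $p_i\beta=3\mu/(1-\mu)$,
$$u_i(p)\le\frac{3r_i}{1-\mu}+\frac{9N^\mu}{(1-\mu)^2}\big(\mu r_i+\mu^2R(x)\big).$$
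Sum over $i$ and use $\mu N^\mu\le1+\mu^2N^{1+\mu}$, which is clear in each of the cases $\mu N\le1$ and $\mu N>1$. ∎

### C.2. Proof of the Lower Bound in Theorem 3

Let $m=\lceil N/2\rceil$, $n=N-m$ and $s_k=\varepsilon2^{-k}$. Hubs $j\le m$ have $\bar p_j=1$. Satellites $m+k$, for $k=1,\dots,n$, have $\bar p_{m+k}=\mu s_k/3$. Put $w_{jk}=e^{-p_j/s_k}$ and $Z_k=\sum_{j\le m}w_{jk}\in(0,m]$. Define
$$U(Z)=Z^\mu\Big(1-\frac{\mu Z}{2m}\Big),\qquad V(Z)=\frac{\mu Z^{2+\mu}}{2(2+\mu)m},$$
$$F_j=6(3-p_j)+\sum_{k}\frac{w_{jk}U(Z_k)}{s_k},\qquad F_{m+k}=\frac{V(Z_k)}{s_k}\,e^{-3p_{m+k}/(\mu s_k)}.$$

**Part (i): Dominance.** On $(0,m]$, direct differentiation gives
$$U'\ge0,\qquad ZU'+V'=\mu U,\qquad 0\le ZV'\le3V.$$
So all cross-price effects are nonpositive. Dominance is preserved by sums, so we check the terms with one index $k$. Multiply their derivatives by $s_k^2$.

Hub $j$ has own effect at least $w_{jk}U$ in absolute value. Its row sum is at most $w_{jk}Z_kU'$. Its column sum is at most $w_{jk}(Z_kU'+V')$. Both are at most $\mu w_{jk}U$.

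For the satellite, the ratio of row sum to own effect is $\mu Z_kV'/(3V)\le\mu$. Its price affects no other product. Assumptions 1–2 follow.

**Part (ii): Equilibrium.** For small $\varepsilon$, the vector $x=\bar p$ is an equilibrium. Each satellite's revenue increases on its price interval, so it remains to check the hubs.

Suppose one hub deviates to price $t$. Then every $Z_k\le2$, so $U(Z_k)\le2$. For $t\le1/2$, inequality (10) bounds its revenue by $7.5+4$, whereas it earns at least $12$ at $x$. On $[1/2,1]$, the derivative of $6t(3-t)$ is at least 6. The derivatives of the remaining terms vanish uniformly there as $\varepsilon\to0$. So $t=1$ is optimal.

**Part (iii): Revenue.** As $\varepsilon\to0$, $R(x)\to12m$. If the hub prices are lowered to zero, each satellite earns $\mu V(m)/(3e)\ge\mu^2m^{1+\mu}/(18e)$. Since $n\ge N/3$ and $m\ge N/2$,
$$\Gamma\ge\frac{\mu^2nm^\mu}{216e}\ge\frac{\mu^2N^{1+\mu}}{3600}.\qquad∎$$

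## Appendix D. Missing Proofs in Section 5

### D.1. Proof of the Upper Bounds in Theorem 4

**Part (i): A Harnack-type inequality.** Let $M_i(p)=F_i(\bar p_i/2,p_{-i})>0$. A nonnegative concave function on an interval is at most twice its value at the midpoint. This fact and the equilibrium condition give
$$u_i(p)\le\bar p_iM_i(p),\qquad\bar p_iM_i(x)\le2r_i.\tag{12}$$
The tangent of $u_i(\cdot,p_{-i})$ at $\bar p_i/2$ is nonnegative at $\bar p_i$. This gives $|b_{ii}|\le4M_i/\bar p_i$ at the midpoint. Row dominance then yields
$$M_i(p)\le M_i(q)\exp\big(4\mu\|p_{-i}-q_{-i}\|_\infty/\bar p_i\big).\tag{13}$$
In particular,
$$u_j(p)\le2e^4r_j\qquad\text{whenever }\|p_{-j}-x_{-j}\|_\infty\le\bar p_j.\tag{14}$$

**Part (ii): A path estimate.** Fix $i$, $\theta=\bar p_i/(4\mu)$ and $L\ge1$. Suppose $y,q\in\mathcal P$ satisfy:

- $y_i=q_i=\bar p_i/2$ and $\|y_{-i}-x_{-i}\|_\infty\le L\theta$;
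- if $y_j\ne q_j$, then $\min\{y_j,q_j\}\ge L\theta$ and $\bar p_j\ge2\theta$.

We claim that
$$\bar p_iM_i(q)\le2e^Lr_i+\frac{8e^4\mu^2}{L}R(x).\tag{15}$$

By (12) and (13), $\bar p_iM_i(y)\le2e^Lr_i$. Pass from $y$ to $q$ one coordinate at a time, in increasing order of $\bar p_j$.

While coordinate $j$ moves, every other coordinate is within $\bar p_j$ of its equilibrium value. For a coordinate $l$ that has already moved, the distance is at most $\bar p_l\le\bar p_j$. For coordinate $i$, it is at most $\bar p_i/2\le2\theta\le\bar p_j$. For the rest, it is at most $L\theta\le\bar p_j$.

Thus (14) gives $F_j\le2e^4r_j/(L\theta)$ throughout the move. By Lemma 2, $M_i$ changes by at most $\mu$ times this amount. Summing over $j$ proves (15).

**Part (iii): The two bounds.** For signed effects, trim the coordinates $j\ne i$ as in (9) and take $L=1$. By (13), $M_i(p)\le eM_i(q)$. Summing (12) and (15) over $i$ gives
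$$R(p)\le(2e^2+8e^5\gamma)R(x).$$

For substitutes, take $L=2+\frac12\ln(1+\gamma)$. For $j\ne i$, let $y_j=\min\{x_j+L\theta,\bar p_j\}$ and $q_j=\bar p_j$. Then $M_i(p)\le M_i(q)$, so
$$R(p)\le\big(2e^2\sqrt{1+\gamma}+8e^4\gamma/L\big)R(x).$$
Both terms are $O(1+\gamma/\ln(e+\gamma))$. ∎

### D.2. Proof of the Lower Bounds in Theorem 4

Example 1 satisfies Assumption 1, and all own revenues are strictly concave. The best responses do not depend on other prices. They are $x_k=s_k$ for $k\ge2$, together with $x_1=1$ if $\omega=0$ and $x_1=\sqrt{2\delta}-\delta$ if $\omega=\frac12$. Product 1 earns at most 1. At price $s_k$, product $k$ earns $\mu^2h(y_k)/(15e)$.

The only nonzero cross effects are the $b_{k1}$, and
$$\frac{|b_{k1}|}{|b_{kk}|}=\mu\frac{|h'(y_k)|}{h(y_k)},\qquad\frac{\sum_{k\ge2}|b_{k1}|}{|b_{11}|}\le\frac\mu{15}\sum_ky_k^2|h'(y_k)|.$$
So Assumption 2 holds if $|h'|\le h$ and $\sum_ky_k^2|h'(y_k)|\le15$. In both cases below, we first let $\delta\to0$ and then $\varepsilon\to0$.

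**Complements.** Take $\omega=0$ and $h(y)=e^{-y}$. The first condition is clear, and the second follows from (10). At $x$, every $y_k\to\infty$, so $R(x)\le1+o(1)$. At $p_1=0$, every $y_k\to0$, so $R^*\ge(N-1)\mu^2/(15e)-o(1)$. Since $15e<41$, the first bound follows.

**Substitutes.** Take $\omega=\frac12$ and $L=\ln(e+\gamma)$. With $\lambda(v)=1/(1+e^{-v})$, let
$$h(y)=L^{-2}\int_L^{2L}\lambda(y-v)\,dv.$$
Since $0<\lambda'\le\lambda$, we have $0<h'\le h$. Also,
$$h'(y)=\frac{\lambda(y-L)-\lambda(y-2L)}{L^2}\le\frac{\min\{1,e^{2L-y}\}}{L^2}\le\frac{e^{2-y/L}}{L^2}.$$
By (10), $\sum_ky_k^2h'(y_k)\le2e^2<15$.

At $x$, every $y_k\to0$. Since $h(0)\le e^{-L}$, we get $R(x)\le2$ for small $\delta$. At $p_1=1$, every $h(y_k)\to1/L$, so $R^*\ge(N-1)\mu^2/(15eL)-o(1)$. The second bound follows. ∎

### D.3. Proof of Theorem 5

**Part (i).** Put $\Delta=p-x$ and $c_i=\sum_{j\ne i}x_jb_{ji}(x)$. Let $H$ be minus the symmetric part of the Jacobian at $x$, so that $H_{ii}=d_i$. The proof of Proposition 5 in CJJ derives the following from dominance and the first-order conditions alone:
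$$R(p)-R(x)\le c^\top\Delta-\Delta^\top H\Delta+E_x(p),\tag{16}$$
$$\Delta^\top H\Delta\ge(1-\mu)\|\Delta\|_D^2,\qquad\sum_ic_i^2/d_i\le\mu^2\|x\|_D^2,\qquad\|x\|_D^2\le R(x).$$

If $\Delta_i>0$, substitution gives $R(p_i,x_{-i})\ge R(x)-r_i$. Applying (16) and (4) at $(p_i,x_{-i})$ therefore yields
$$(1-\eta)d_i\Delta_i^2\le r_i+c_i\Delta_i.$$
Sum over these $i$ and put $z=\|\Delta^+\|_D/\sqrt{R(x)}$. Cauchy–Schwarz gives $(1-\eta)z^2\le1+z$, so $z\le2/(1-\eta)$.

Negative coordinates satisfy $|\Delta_i|\le x_i$. Hence $\|\Delta\|_D^2\le5R(x)/(1-\eta)^2$. Applying (16) and (4) at $p$ now gives
$$R(p)-R(x)\le\mu\sqrt{R(x)}\,\|\Delta\|_D+\mu\|\Delta\|_D^2\le\frac{8\mu}{(1-\eta)^2}R(x).$$

**Part (ii).** Use the substitutes instance of D.2, whose ratio is unbounded in $N$. Fix $N$ and $\varepsilon$. It suffices to verify (4) for small $\delta$.

Here $d_1=1/(2\delta)$. The contribution of product 1 to $E_x(p)$ is
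$$\frac{p_1}{p_1+\delta}\,d_1\Delta_1^2\le d_1\Delta_1^2.$$

For $k\ge2$, write $F_k=f(p_1)e^{v}$ with $v=1-p_k/s_k\in[0,1]$. Then $d_k=f(x_1)/s_k$, and the tangent remainder of $F_k$ is
$$f(x_1)(e^v-1-v)+\big[f(p_1)-f(x_1)\big](e^v-1)+\big[f(p_1)-f(x_1)-f'(x_1)\Delta_1\big].$$
Multiply by $p_k=s_k(1-v)$. Since $(1-v)(e^v-1-v)\le v^2/2$, the first term contributes at most $d_k\Delta_k^2/2$. The other two contribute at most
$$C_1|\Delta_1\Delta_k|+C_1\Delta_1^2\le d_k\Delta_k^2/2+C_2\Delta_1^2.$$
The constants do not depend on $\delta$, because $h'$ and $h''$ are bounded and $h\ge h(0)>0$ on $[0,\infty)$. Therefore
$$E_x(p)\le(d_1+NC_2)\Delta_1^2+\sum_{k\ge2}d_k\Delta_k^2\le(1+2\delta NC_2)\|\Delta\|_D^2 .$$
For any $\eta>1$, this gives (4) once $\delta$ is small enough. ∎
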